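\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}[proposition]{Example}
\newtheorem{algorithm}[proposition]{Algorithm}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\vspace*{4mm}}
\numberwithin{equation}{section}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\newcommand{\bv}{{\bf v}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\bLa}{\overline{\Lambda}}
\newcommand{\bla}{\overline{\lambda}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
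\newcommand{\SRn}{\mathbb{SR}^{n\times n}}
\newcommand{\D}{{\rm D}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\blk}{{\rm blkdiag}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Exp}{{\rm Exp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Generic Quadratic Convergence of a Riemannian Newton Method for Least Squares Inverse Eigenvalue Problems with Arbitrary Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least squares fitting of $m$ prescribed eigenvalues by a real symmetric $n\times n$ matrix $A_0+\sum_i c_iA_i$. The Riemannian Gauss-Newton method of Yao, Bai, Jin, and Zhao is known to converge linearly when the differential at an accumulation point is injective and the residual is small. We fix any basis matrices and any prescribed eigenvalues, possibly repeated, and prove that for all $A_0$ outside a closed semialgebraic set of measure zero the cost function is Morse-Bott at every local minimizer. For these $A_0$, a regularized Newton method with a lift step converges quadratically to a local minimizer whenever its iterates have an accumulation point, with no condition on the differential or the residual. An accumulation point exists for every start if each nontrivial combination of the basis matrices has rank greater than $n-m$. We also show that the original Gauss-Newton iterates converge to any Morse-Bott accumulation point, and that they do so R-linearly if this point is a local minimizer and the differential has constant rank along the nearby minimizers.
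\end{abstract}

\section{Introduction}\label{sec1}
In an inverse eigenvalue problem, a matrix with a given structure has to be recovered from information about its spectrum. Problems of this kind occur in vibration analysis, Sturm-Liouville theory and spectroscopy; see \cite{CG05} for a survey. Measured spectra are usually incomplete and inexact, which makes a least squares formulation natural. We work with the two formulations of Chen and Chu \cite{CC96}. The data are real symmetric matrices $A_0,A_1,\ldots,A_l$ of order $n$ and real numbers $\la_1^*\le\cdots\le\la_m^*$, where $m\le n$. Put
\[
\cl(\bc):=\sum_{i=1}^l c_iA_i,\qquad A(\bc):=A_0+\cl(\bc),\qquad \La_m^*:=\diag(\la_1^*,\ldots,\la_m^*),
\]
and let $\la_1(\bc)\le\cdots\le\la_n(\bc)$ be the eigenvalues of $A(\bc)$.

{\bf LSIEP I.} {\em Minimize $f(\bc,\sigma):=\frac12\sum_{i=1}^m(\la_{\sigma_i}(\bc)-\la_i^*)^2$ over all $\bc\in\R^l$ and all indices $1\le\sigma_1<\cdots<\sigma_m\le n$.}

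The discrete variable can be traded for an orthogonal matrix. Write $\co(n)$ for the orthogonal group and $\cd(n-m)$ for the real diagonal matrices of order $n-m$. The following problem is equivalent to the LSIEP I \cite{CC96}.

{\bf LSIEP II.} {\em Minimize $h(X):=\frac12\|H(X)\|_F^2$ over all $X=(\bc,Q,\La)$ in $\cm:=\R^l\times\co(n)\times\cd(n-m)$, where
\[
H(X):=A(\bc)-Q\bLa Q^T,\qquad \bLa:=\blk(\La_m^*,\La).
\]}

Chen and Chu introduced the lift and projection method for this problem. Bloor Riley, Webb, and Baker \cite{BWB25} identified that method as a Riemannian gradient descent and quantified its decrease. A Riemannian BFGS method was given in \cite{ZJY22}. Our starting point is the Riemannian inexact Gauss-Newton method of Yao, Bai, Jin, and Zhao \cite{YBJZ18}. Their main result, Theorem 3.5 there, assumes that the iterates have an accumulation point $X_*$ at which $\D H(X_*)$ is injective and $\|H(X_*)\|_F$ is sufficiently small. (The word used there is ``surjective'', but the proofs and Section 3.3 of that paper concern a trivial kernel.) The convergence is then linear, and it is quadratic if $H(X_*)=0$.

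These hypotheses exclude many problems. Since $\dim\cm=\frac12n(n+1)+l-m$, injectivity is impossible when $l>m$. It is impossible when a prescribed eigenvalue is repeated, because rotations within its eigenspace leave $H$ unchanged. It also fails at every stationary point with nonzero residual when $l=m$, since $\D H(X_*)$ is then square and its adjoint annihilates $H(X_*)$.

General optimization theory offers weaker hypotheses. Adachi, Okuno, and Takeda \cite{AOT22} analyzed a Riemannian Levenberg-Marquardt method under an error bound, with a linear rate for nonzero residual. Cubic regularization converges quadratically under an error bound, as shown by Yue, Zhou, and So \cite{YZS19}. Rebjock and Boumal \cite{RB23} extended this to inexact steps on manifolds and proved that the error bound at a minimizer is equivalent to the Morse-Bott property. In each of these results, regularity at the unknown limit is an assumption.

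Such regularity has been proved for generic data in other settings. Generic translates of semialgebraic sets meet transversally \cite{DIL15}, which is relevant to zero residual only. The results of Drusvyatskiy, Ioffe, and Lewis \cite{DIL16} on composite problems require a generic linear term to be added to the cost. Closest to our aim is the work of Hu and Ye \cite{HY25}, who obtain generic linear rates for least squares problems over smooth varieties, under conditions that allow the singularities of the image of the model to be avoided. For the LSIEP II, however, the rank of $\D H$ can drop at the minimizers for an open set of matrices $A_0$ (Example \ref{ex1}).

In this paper we prove the required regularity for the LSIEP II. For any $A_1,\ldots,A_l$ and $\la_1^*,\ldots,\la_m^*$, there is a closed null set $\ce$ such that $h$ is Morse-Bott at every local minimizer whenever $A_0\notin\ce$ (Theorem \ref{th:mb}). Our main result, Theorem \ref{th:main}, states that for $A_0\notin\ce$ every sequence generated by Algorithm \ref{alg} that has an accumulation point converges quadratically to a local minimizer. For almost every $A_0$, then, both injectivity and the small residual hypothesis disappear, and the rate at nonzero residual improves from linear to quadratic. An accumulation point exists for every initial point if
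\begin{equation}\label{rank}
{\rm rank}\,\cl(\bv)>n-m\qquad\mbox{for all }\bv\in\R^l\setminus\{0\}.
\end{equation}
For $m=n$ this is just linear independence of $A_1,\ldots,A_l$. Algorithm \ref{alg} uses second derivatives. For the Gauss-Newton method of \cite{YBJZ18} itself, Theorem \ref{th:gn} gives R-linear convergence to any accumulation point that is a Morse-Bott local minimizer, provided that $\D H$ has constant rank along the nearby minimizers. The residual and the value of this rank are arbitrary.

We use the following notation. The space $\SRn$ of real symmetric matrices carries the Frobenius inner product, $[A,B]:=AB-BA$, and $\be_j$ is the $j$th unit vector. A star on an operator denotes the adjoint. The diagonal entries of $\bLa$ are $\bla_1,\ldots,\bla_n$, and those with index greater than $m$ are called {\em free}. The letters $C$ and $\kappa$ stand for positive constants that do not depend on the iteration and may change from line to line.

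Section \ref{sec2} describes the algorithm. Section \ref{sec3} treats its global convergence and its rate, proves the generic Morse-Bott property, and then returns to the Gauss-Newton method. Examples on the scope of the results are given in section \ref{sec4}, and section \ref{sec5} concludes.

\section{Riemannian inexact Newton method with a lift step}\label{sec2}
In this section we compute the derivatives of $h$ and state the algorithm. As in \cite{YBJZ18}, $\cm$ has the metric induced by the Frobenius inner product. We identify the tangent vector $(\Delta\bc,Q\Omega,\Delta\La)$ at $X$ with
\[
\xi=(\Delta\bc,\Omega,\Delta\La)\in\cv:=\R^l\times\{\Omega\in\R^{n\times n}\mid\Omega^T=-\Omega\}\times\cd(n-m).
\]
All tangent spaces thereby become the same Euclidean space $\cv$. The exponential map is
\[
\Exp_X(\xi)=(\bc+\Delta\bc,\,Qe^{\Omega},\,\La+\Delta\La),
\]
and $\dist(X,\Exp_X(\xi))\le\|\xi\|$.

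To separate $A_0$ from the other data, define
\[
\Psi(X):=Q\bLa Q^T-\cl(\bc),\qquad \phi_W(X):=\ip{W}{\Psi(X)}\quad(W\in\SRn),
\]
so that $H=A_0-\Psi$. We call $\phi_W$ a {\em height function}. Let $J(X):=\D\Psi(X)=-\D H(X)$, and let $S_W(X)$ be the Riemannian Hessian of $\phi_W$. With $\widehat\Delta:=\blk(0,\Delta\La)$, the expansion of $e^{\Omega}(\bLa+\widehat\Delta)e^{-\Omega}$ to second order gives
\begin{align}
J(X)\xi&=Q\big([\Omega,\bLa]+\widehat\Delta\big)Q^T-\cl(\Delta\bc),\label{J}\\
\ip{S_W(X)\xi}{\xi}&=\big\langle Q^TWQ,\,[\Omega,[\Omega,\bLa]]+2[\Omega,\widehat\Delta]\big\rangle.\label{S}
\end{align}
The gradient of $\phi_W$ is $J(X)^*W$. By (\ref{J}), it vanishes if and only if
\begin{equation}\label{stat}
\ip{W}{A_i}=0\ \ (1\le i\le l),\qquad [Q^TWQ,\bLa]=0,\qquad (Q^TWQ)_{jj}=0\ \ (j>m).
\end{equation}
The Riemannian gradient and Hessian of $h$ are
\begin{equation}\label{gB}
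g(X)=-J(X)^*W,\qquad B(X)=J(X)^*J(X)-S_W(X),\qquad\mbox{where }W=H(X).
\end{equation}
We write $g_k$, $B_k$, $J_k$ for the values at an iterate $X_k=(\bc_k,Q_k,\La_k)$.

A {\em lift} of $\bc$ is a point $(\bc,Q,\La)$ that minimizes $h(\bc,\cdot,\cdot)$. One is obtained from an eigendecomposition of $A(\bc)$ and an optimal choice of $\sigma$, and its cost is $\min_\sigma f(\bc,\sigma)$ \cite{CC96}. The algorithm combines this operation with cubic regularization \cite{ABBC21,CGT11,NP06}.

\begin{algorithm}\label{alg}
{\rm (A Riemannian inexact Newton method with a lift step)}
\begin{description}
\item[Step 0.] Take any $X_0\in\cm$ and $\omega_{\min}>0$, and put $k:=0$.
\item[Step 1.] Compute a lift $\widetilde X_k$ of $\bc_k$. If $h(\widetilde X_k)<h(X_k)-\|g_k\|$, put $X_{k+1}:=\widetilde X_k$ and go to Step 3.
\item[Step 2.] For $\omega=\omega_{\min},2\omega_{\min},4\omega_{\min},\ldots$, find $s\in\cv$ such that, with $\tau:=\omega\|s\|$,
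\begin{equation}\label{sub}
B_k+\tau I\succeq0,\qquad \|(B_k+\tau I)s+g_k\|\le\tfrac14\tau\|s\|.
\end{equation}
Stop at the first $\omega$ for which
\begin{equation}\label{acc}
h(\Exp_{X_k}(s))\le h(X_k)-\tfrac18\omega\|s\|^3.
\end{equation}
Denote the final pair by $(\omega_k,s_k)$ and put $X_{k+1}:=\Exp_{X_k}(s_k)$.
\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

The conditions (\ref{sub}) can always be met. Indeed, a global minimizer of $\ip{g_k}{s}+\frac12\ip{B_ks}{s}+\frac{\omega}{3}\|s\|^3$ satisfies $B_k+\tau I\succeq0$ and $(B_k+\tau I)s=-g_k$ \cite[Theorem 3.1]{CGT11}. We call iteration $k$ a {\em Newton iteration} if Step 2 is executed.

For $X$ in a compact set and $\xi$ in a bounded set, there is a constant $L$ such that
\begin{align}
\big|h(\Exp_X(\xi))-h(X)-\ip{g(X)}{\xi}-\tfrac12\ip{B(X)\xi}{\xi}\big|&\le L\|\xi\|^3,\label{T1}\\
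\big|\,\|g(\Exp_X(\xi))\|-\|g(X)+B(X)\xi\|\,\big|&\le L\|\xi\|^2.\label{T2}
\end{align}
These are Taylor's formula along the geodesic, applied to $h$ and to the parallel transport of its gradient.

\section{Convergence Analysis}\label{sec3}
The first two subsections hold for every $A_0$. They adapt known arguments for cubic regularization \cite{RB23,YZS19,ZWL18} to the presence of the lift step. The main work is in the third subsection, where the hypothesis of the second is shown to hold for almost every $A_0$.

\subsection{Global Convergence}
We first record the effect of a Newton iteration.

\begin{lemma}\label{lem:step}
Step 2 of Algorithm {\rm\ref{alg}} terminates. For each compact subset of $\cm$ there is a constant $C$ such that every Newton iteration with $X_k$ in this subset satisfies
\[
\|s_k\|^3\le C\big(h(X_k)-h(X_{k+1})\big),\qquad \|g_{k+1}\|\le C\|s_k\|^2,\qquad B_k\succeq-C\|s_k\|I.
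\]
\end{lemma}
\begin{proof}
Let $s$ satisfy (\ref{sub}) and put $r:=(B_k+\tau I)s+g_k$. Then
\[
\tfrac34\omega\|s\|^2\le\|B_k\|\,\|s\|+\|g_k\|.
\]
Hence all trial steps lie in a fixed bounded set, and (\ref{T1}) and (\ref{T2}) hold for them with one constant $L$. Moreover,
\[
\ip{g_k}{s}+\tfrac12\ip{B_ks}{s}=\ip{r}{s}-\tfrac12\ip{(B_k+\tau I)s}{s}-\tfrac12\tau\|s\|^2\le-\tfrac14\omega\|s\|^3.
\]
By (\ref{T1}), the test (\ref{acc}) is passed as soon as $\omega\ge8L$. So Step 2 terminates with $\omega_k\le\max\{\omega_{\min},16L\}$. The first estimate follows from (\ref{acc}) and the third from (\ref{sub}). The second follows from (\ref{T2}) and $\|g_k+B_ks_k\|\le\frac54\omega_k\|s_k\|^2$.
\end{proof}

\begin{theorem}\label{th:gc}
Let the data be arbitrary, and suppose that a sequence $\{X_k\}$ generated by Algorithm {\rm\ref{alg}} has an accumulation point $X_*=(\bc_*,Q_*,\La_*)$. Then $X_k\to X_*$, and all but finitely many iterations are Newton iterations. Furthermore, $g(X_*)=0$, $B(X_*)\succeq0$, and $X_*$ is a lift of $\bc_*$.

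If {\rm(\ref{rank})} holds, then all sublevel sets of $h$ are compact, so an accumulation point always exists.
\end{theorem}
\begin{proof}
The values $h(X_k)$ are nonincreasing, so $\epsilon_k:=h(X_k)-h(X_*)$ decreases to zero. Since $h$ is real analytic, the {\L}ojasiewicz inequality (see \cite{AMA05}) provides $\theta\in(0,1)$ and a closed ball $\cu$ of radius $\rho>0$ about $X_*$ such that
\[
|h(X)-h(X_*)|^{\theta}\le C\|g(X)\|\qquad(X\in\cu).
\]
As $\theta<1$, we may shrink $\cu$ so that $|h(X)-h(X_*)|\le\|g(X)\|$ on $\cu$. A lift accepted at $X_k\in\cu$ would give $\epsilon_{k+1}<\epsilon_k-\|g_k\|\le0$, which is impossible. Thus every iteration that starts in $\cu$ is a Newton iteration.

Suppose that $X_{j-1},X_j\in\cu$ and $s_j\ne0$. Lemma \ref{lem:step} gives $0<\epsilon_j^{\theta}\le C\|s_{j-1}\|^2$. By concavity,
\[
\epsilon_j^{1-\theta}-\epsilon_{j+1}^{1-\theta}\ge(1-\theta)\epsilon_j^{-\theta}(\epsilon_j-\epsilon_{j+1})\ge\kappa\frac{\|s_j\|^3}{\|s_{j-1}\|^2}.
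\]
The inequality of arithmetic and geometric means now yields
\[
\|s_j\|\le\tfrac23\|s_{j-1}\|+C\big(\epsilon_j^{1-\theta}-\epsilon_{j+1}^{1-\theta}\big),
\]
and this is also true when $s_j=0$. If $X_k,\ldots,X_p\in\cu$, we sum over $k<j\le p$ and use $\|s_k\|\le C\epsilon_k^{1/3}$ to obtain
\[
\sum_{j=k}^p\|s_j\|\le C\big(\epsilon_k^{1/3}+\epsilon_k^{1-\theta}\big).
\]
Choose $k$ so that the right-hand side plus $\dist(X_k,X_*)$ is less than $\rho$. By induction on $p$, all later iterates lie in $\cu$, and $\sum_{j\ge k}\|s_j\|<\infty$. Hence $X_k\to X_*$.

Since $s_k\to0$, Lemma \ref{lem:step} gives $g(X_*)=0$ and $B(X_*)\succeq0$. For large $k$ the lift is rejected, so $h(\bc_k,Q,\La)\ge h(X_k)-\|g_k\|$ for all $Q$ and $\La$. Letting $k\to\infty$ shows that $X_*$ is a lift of $\bc_*$.

Finally, assume (\ref{rank}), and let $\{X_k\}$ be any sequence on which $h$ is bounded. If $U_k$ consists of the first $m$ columns of $Q_k$, then $A(\bc_k)U_k=U_k\La_m^*+H(X_k)U_k$ is bounded. Suppose that $\{\bc_k\}$ is unbounded. Dividing by $\|\bc_k\|$ and passing to a subsequence, we get $\cl(\bv)U=0$ with $\|\bv\|=1$ and $U^TU=I_m$. This contradicts (\ref{rank}). So $\{\bc_k\}$ is bounded, and then so is $\|\bLa_k\|_F=\|A(\bc_k)-H(X_k)\|_F$.
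\end{proof}

Symmetric matrices of rank at most $n-m$ form a cone of codimension $m(m+1)/2$. Hence (\ref{rank}) holds for almost all $(A_1,\ldots,A_l)$ when $l\le m(m+1)/2$.

\subsection{Convergence rate}
A smooth function $\varphi$ on $\cm$ is {\em Morse-Bott} at a stationary point $X_*$ if there is a smooth submanifold $K\ni X_*$ of stationary points such that $T_{X_*}K$ is the kernel of the Hessian of $\varphi$ at $X_*$. In this case the Morse-Bott lemma \cite{BH04} provides smooth coordinates $(x,y)$ near $X_*$ in which
\begin{equation}\label{nf}
K=\{y=0\},\qquad \varphi=\varphi(X_*)+\tfrac12\sum_i\pm y_i^2.
\end{equation}
Consequently, the kernel of the Hessian is the tangent space of $K$ at all nearby points of $K$ as well. For $\varphi=h$, each of the quantities $\|g(X)\|$, $\|y(X)\|$, $\dist(X,K)$ is bounded near $X_*$ by a multiple of any other, and
\begin{equation}\label{pl}
|h(X)-h(X_*)|\le C\|g(X)\|^2.
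\end{equation}
The hypotheses of \cite[Theorem 3.5]{YBJZ18} make $B(X_*)$ positive definite, which is the special case $K=\{X_*\}$.

\begin{theorem}\label{th:rate}
Let $X_*$ be an accumulation point of a sequence $\{X_k\}$ generated by Algorithm {\rm\ref{alg}}, and suppose that $h$ is Morse-Bott at $X_*$. Then $X_*$ is a local minimizer of $h$, and for all large $k$,
\begin{equation}\label{quad}
\|g_{k+1}\|\le C\|g_k\|^2,\qquad \dist(X_{k+1},X_*)\le C\,\dist(X_k,X_*)^2.
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{th:gc}, $X_k\to X_*$ and $B(X_*)\succeq0$. All signs in (\ref{nf}) are therefore positive. So $X_*$ is a local minimizer, and $B\succeq0$ on $K$ near $X_*$.

Let $k$ be large, and let $\Exp_{X_k}(v)$ be a nearest point of $K$, where $\|v\|=\delta:=\dist(X_k,K)$. By (\ref{T2}) and the local Lipschitz continuity of $B$, after enlarging $L$,
\[
\|g_k+B_kv\|\le L\delta^2,\qquad B_k\succeq-L\delta I.
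\]
Put $\tau:=\omega_k\|s_k\|$ and $r:=(B_k+\tau I)s_k+g_k$. If $\tau\le4L\delta$, then $\|s_k\|\le4L\delta/\omega_{\min}$. Otherwise $B_k+\tau I\succeq\frac34\tau I$, and the identity
\[
(B_k+\tau I)(s_k-v)=r-(g_k+B_kv)-\tau v
\]
gives $\frac34\tau(\|s_k\|-\delta)\le\frac14\tau\|s_k\|+\frac54\tau\delta$, that is, $\|s_k\|\le4\delta$. In both cases $\|s_k\|\le C\|g_k\|$, and the first inequality in (\ref{quad}) follows from Lemma \ref{lem:step}. In particular, $\|g_{j+1}\|\le\frac12\|g_j\|$ for large $j$. Therefore
\[
\dist(X_{k+1},X_*)\le\sum_{j>k}\|s_j\|\le C\|g_{k+1}\|\le C\|g_k\|^2\le C\,\dist(X_k,X_*)^2.
\]
\end{proof}

\subsection{Morse-Bott condition}
In this subsection $A_1,\ldots,A_l$ and $\La_m^*$ are fixed, and hence so is $\Psi$, while $A_0$ varies. A generic target does not in general make a least squares cost Morse-Bott: the function $(a-x^4)^2$ has a degenerate minimizer for every $a<0$. We first show that, for generic $A_0$, any degeneracy of $h$ must come from a height function. We then show that the relevant height functions have none.

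The first step applies Sard's theorem to an endpoint map, as in the classical treatment of focal points \cite[\S6]{M63}. Since $\Psi$ need not be an immersion, the analogue of the normal bundle may be singular. We handle it by the following stratification theorem (\cite[Theorem 4.8]{DM96}, in the form stated in \cite[Theorem 3.4]{DIL16}). {\em If $F:\cn\to\R^p$ is a semialgebraic map, then $\cn$ and $\R^p$ can be partitioned into finitely many semialgebraic analytic manifolds, called strata, such that $F$ maps each stratum of $\cn$ onto a stratum of $\R^p$, analytically and with constant rank.} Being surjective and of constant rank, these maps between strata are submersions.

\begin{lemma}\label{lem:transfer}
There is a closed semialgebraic set $\ce\subset\SRn$ of measure zero, depending only on $\Psi$, with the following property. Let $A_0\notin\ce$, let $X$ be a stationary point of $h$, and put $W:=H(X)$. Then
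\begin{equation}\label{ker}
\ker B(X)=\ker J(X)\cap\ker S_W(X).
\end{equation}
Moreover, if $\phi_W$ is Morse-Bott at $X$, then so is $h$.
\end{lemma}
\begin{proof}
Consider the algebraic set and the map
\[
\cn:=\{(W,X)\in\SRn\times\cm\mid J(X)^*W=0\},\qquad \Phi(W,X):=W+\Psi(X).
\]
Apply the stratification theorem to the projection $\cn\to\SRn$, $(W,X)\mapsto W$. For each stratum $N$ of $\cn$, the critical values of $\Phi|_N:N\to\SRn$ form a semialgebraic set, and this set has measure zero by Sard's theorem. Let $\ce$ be the closure of the union of these finitely many sets. Taking the closure does not raise the dimension of a semialgebraic set, so $\ce$ has measure zero.

Let $(W,X)$ be any point of $\cn$ with $\Phi(W,X)\notin\ce$. Let $N$ be its stratum, and let $\Sigma$ be the stratum of $\SRn$ that contains $W$. Write $J=J(X)$, $S=S_W(X)$, $T=T_{(W,X)}N$, and define
\[
Z:=\{(V,\xi)\in\SRn\times\cv\mid J^*V+S\xi=0\}.
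\]
Differentiating the equation of $\cn$ along curves in $N$ shows that $T\subset Z$. By the choice of $\ce$, the map $(V,\xi)\mapsto V+J\xi$ sends $T$ onto $\SRn$. Since $S$ is self-adjoint, any two elements of $Z$ satisfy
\begin{equation}\label{sym}
\ip{V}{J\xi'}=-\ip{S\xi}{\xi'}=\ip{V'}{J\xi}.
\end{equation}

We claim that
\begin{equation}\label{c1}
(V,\xi)\in Z\ \mbox{ and }\ V+J\xi=0\quad\Longrightarrow\quad V=0.
\end{equation}
Indeed, choose $(V',\xi')\in T$ with $V'+J\xi'=V$. By (\ref{sym}),
\[
\|V\|_F^2=\ip{V}{V'}+\ip{V}{J\xi'}=\ip{V'}{V+J\xi}=0.
\]

Next we claim that
\begin{equation}\label{c2}
J(\ker S)=(T_W\Sigma)^{\perp}.
\end{equation}
Given $(V,\xi)\in Z$, choose $(V',\xi')\in T$ with $V'+J\xi'=V+J\xi$. Applying (\ref{c1}) to the difference gives $V=V'$. So $Z$ and $T$ have the same projection to $\SRn$. The projection of $T$ is $T_W\Sigma$, because $N\to\Sigma$ is a submersion. The projection of $Z$ consists of those $V$ for which $J^*V$ lies in ${\rm range}\,S=(\ker S)^{\perp}$, so it equals $(J(\ker S))^{\perp}$. This proves (\ref{c2}).

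Now let $A_0\notin\ce$, let $X$ be stationary for $h$, and put $W=H(X)$. Then $(W,X)\in\cn$ and $\Phi(W,X)=A_0$, so both claims apply. By (\ref{gB}), $B(X)=J^*J-S$. If $B(X)\xi=0$, then $(-J\xi,\xi)\in Z$. Thus (\ref{c1}) gives $J\xi=0$, and hence $S\xi=0$. The reverse inclusion in (\ref{ker}) is obvious.

Finally, suppose that $\phi_W$ is Morse-Bott at $X$, with manifold $K_W$ of stationary points. For $X'\in K_W$ close to $X$, we have $(W,X')\in\cn$ and $T_{X'}K_W=\ker S_W(X')$. Also $\Phi(W,X')\notin\ce$, because $\ce$ is closed. The point $(W,X')$ may lie in another stratum of $\cn$, but $\Sigma$ depends only on $W$. Hence (\ref{c2}) gives
\[
J(X')(T_{X'}K_W)=(T_W\Sigma)^{\perp}.
\]
So the restriction of $\Psi$ to $K_W$ has constant rank near $X$. By the constant rank theorem,
\[
K:=\{X'\in K_W\mid\Psi(X')=\Psi(X)\}
\]
is a submanifold near $X$, with $T_XK=\ker J\cap\ker S=\ker B(X)$. At each $X'\in K$ we have $H(X')=W$, and therefore $g(X')=-J(X')^*W=0$. Thus $h$ is Morse-Bott at $X$.
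\end{proof}

For $m=n$ the height functions are essentially the trace functions $Q\mapsto{\rm tr}(WQ\La_n^*Q^T)$, which are known to be Morse-Bott \cite{BGO18,DKV83}. For $m<n$ this can fail where a free eigenvalue coincides with another eigenvalue. We call a stationary point $X$ of $h$ {\em admissible} if, for every $j>m$, the matrix $H(X)$ annihilates the whole eigenspace of $Q\bLa Q^T$ belonging to $\bla_j$. When $m=n$, every stationary point is admissible.

\begin{lemma}\label{lem:adm}
Let $X=(\bc,Q,\La)$ be a stationary point of $h$. If $(Q,\La)$ is a local minimizer of $h(\bc,\cdot,\cdot)$, then $X$ is admissible.
\end{lemma}
\begin{proof}
Put $\widetilde W:=Q^TH(X)Q$. Fix $j>m$, and let $E$ be the eigenspace of $\bLa$ belonging to $\bla_j$. If $U\in\co(n)$ commutes with $\bLa$, then $H(\bc,QU,\La)=H(X)$. For such $U$ close to $I_n$, the pair $(QU,\La)$ is therefore also a local minimizer of $h(\bc,\cdot,\cdot)$. Differentiating there with respect to $\bla_j$ gives $(U\be_j)^T\widetilde W(U\be_j)=0$.

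The vectors $U\be_j$ fill a neighborhood of $\be_j$ in the unit sphere of $E$. Hence the quadratic form of $\widetilde W$ vanishes on $E$. By (\ref{stat}), $\widetilde W$ commutes with $\bLa$ and so maps $E$ into itself. It follows that $\widetilde WE=\{0\}$.
\end{proof}

\begin{lemma}\label{lem:height}
If $X$ is an admissible stationary point of $h$ and $W=H(X)$, then $\phi_W$ is Morse-Bott at $X$.
\end{lemma}
\begin{proof}
By admissibility and (\ref{stat}), $\widetilde W:=Q^TWQ$ has the form $\blk(W_1,0)$, where $W_1$ commutes with $\La_m^*$. Choose $U_1\in\co(m)$ that commutes with $\La_m^*$ and diagonalizes $W_1$. Right multiplication of the orthogonal factor by $\blk(U_1,I_{n-m})$ is an isometry of $\cm$ that preserves $\Psi$. We may therefore assume that $\widetilde W=\diag(w_1,\ldots,w_n)$. Admissibility then means that
\begin{equation}\label{w0}
w_i=0\quad\mbox{whenever $\bla_i=\bla_j$ for some $j>m$.}
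\end{equation}
The diagonal of $[\Omega,\widehat\Delta]$ is zero, and the $i$th diagonal entry of $[\Omega,[\Omega,\bLa]]$ is $2\sum_j(\bla_j-\bla_i)\Omega_{ij}^2$. So (\ref{S}) becomes
\[
\ip{S_W(X)\xi}{\xi}=-2\sum_{i<j}(w_i-w_j)(\bla_i-\bla_j)\Omega_{ij}^2.
\]
Let $\mathfrak a$ be the space of skew-symmetric matrices supported on the pairs $(i,j)$ with $w_i=w_j$. Let $\mathfrak b$ be the space of those supported on the pairs with $w_i\ne w_j$ and $\bla_i=\bla_j$. Then
\[
\ker S_W(X)=\R^l\times(\mathfrak a\oplus\mathfrak b)\times\cd(n-m).
\]
Every $\Omega_1\in\mathfrak a$ commutes with $\widetilde W$. By (\ref{w0}), the pairs that define $\mathfrak b$ satisfy $i,j\le m$. Hence every $\Omega_2\in\mathfrak b$ annihilates $\be_{m+1},\ldots,\be_n$ and commutes with $\blk(\La_m^*,\La')$ for {\em every} $\La'\in\cd(n-m)$.

Consider the map
\[
(\bc',\Omega_1,\Omega_2,\La')\mapsto(\bc',Q',\La'),\qquad Q':=Qe^{\Omega_1}e^{\Omega_2},
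\]
on $\R^l\times\mathfrak a\times\mathfrak b\times\cd(n-m)$. Near $(\bc,0,0,\La)$ it parametrizes a submanifold through $X$ whose tangent space at $X$ is $\ker S_W(X)$. At each point of this submanifold, $Q'^TWQ'=e^{-\Omega_2}\widetilde We^{\Omega_2}$. This matrix commutes with $\blk(\La_m^*,\La')$ and annihilates $\be_{m+1},\ldots,\be_n$. Thus (\ref{stat}) holds there, and the submanifold consists of stationary points of $\phi_W$.
\end{proof}

Lemmas \ref{lem:transfer}--\ref{lem:height} together give the following result.

\begin{theorem}\label{th:mb}
Let $A_1,\ldots,A_l\in\SRn$ and $\la_1^*\le\cdots\le\la_m^*$ be arbitrary, and let $\ce$ be the set in Lemma {\rm\ref{lem:transfer}}. If $A_0\notin\ce$, then $h$ is Morse-Bott at every admissible stationary point. In particular, it is Morse-Bott at every local minimizer, at every stationary point that is a lift, and, when $m=n$, at every stationary point.
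\end{theorem}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $A_1,\ldots,A_l\in\SRn$ and $\la_1^*\le\cdots\le\la_m^*$ be arbitrary. There is a closed semialgebraic set $\ce\subset\SRn$ of measure zero such that the following statements hold for every $A_0\notin\ce$.
\begin{itemize}
\item[\rm(i)] Every sequence generated by Algorithm {\rm\ref{alg}} that has an accumulation point converges to a local minimizer $X_*$ of $h$, and it does so Q-quadratically, in the sense of {\rm(\ref{quad})}. Moreover, $h(X_*)=\min_\sigma f(\bc_*,\sigma)$.
\item[\rm(ii)] If {\rm(\ref{rank})} holds, in particular if $m=n$ and $A_1,\ldots,A_l$ are linearly independent, then the conclusion of {\rm(i)} holds for every initial point $X_0\in\cm$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\ce$ from Lemma \ref{lem:transfer}. By Theorem \ref{th:gc}, an accumulation point $X_*$ is the limit of the sequence, is stationary, and is a lift of $\bc_*$. By Theorem \ref{th:mb}, $h$ is Morse-Bott at $X_*$. Theorem \ref{th:rate} now gives (i). Part (ii) follows from the last assertion of Theorem \ref{th:gc}.
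\end{proof}

The theorem does not cover a given structured $A_0$ that happens to lie in $\ce$. However, a random perturbation of $A_0$ with a density on the ball of radius $\varepsilon$ avoids $\ce$ with probability one, and it changes $\|H(X)\|_F$ by at most $\varepsilon$ at every $X$.

When $l<m$, the matrices $A_0$ for which $H$ has a zero form the null set $\Psi(\cm)$, so they need a separate remark. Let $p$ be the largest rank of $J$ on $\cm$. By stratification, $\Psi(\cm)$ has dimension $p$, while $\ce_0:=\Psi(\{X\mid{\rm rank}\,J(X)<p\})$ has smaller dimension. For $A_0\in\Psi(\cm)\setminus\ce_0$, the map $H$ has constant rank near each of its zeros. Then $h$ is Morse-Bott at these zeros, and Theorem \ref{th:rate} applies to them.

\subsection{The Gauss-Newton method}
In this subsection we return to the method of \cite{YBJZ18}, which we leave unchanged. It uses parameters $\eta_{\max},\beta\in(0,1)$ and $\alpha\in(0,\frac12)$ and a smooth retraction $R$. With $\eta_k:=\min\{\eta_{\max},\|g_k\|\}$, the conjugate gradient method is used to look for a direction $d_k$ such that
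\begin{equation}\label{gn}
\|J_k^*J_kd_k+g_k\|\le\eta_k\|g_k\|,\qquad \ip{g_k}{d_k}\le-\eta_k\|d_k\|^2.
\end{equation}
If none is found, then $d_k:=-g_k$. The next iterate is $X_{k+1}:=R_{X_k}(t_kd_k)$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\ldots\}$ with
\begin{equation}\label{arm}
h(R_{X_k}(td_k))\le h(X_k)+\alpha t\ip{g_k}{d_k}.
\end{equation}
We assume that the method does not terminate, that is, $g_k\ne0$ for all $k$. Every accumulation point is stationary \cite[Theorem 3.1]{YBJZ18}.

The convergence theorem for line search methods in \cite{AMA05} needs a uniform bound on the angle between $d_k$ and $-g_k$, which (\ref{gn}) does not provide. We modify the argument of that paper to prove convergence. For the rate, we show that two very short steps cannot follow each other.

\begin{theorem}\label{th:gn}
Let the data be arbitrary. Let $X_*$ be an accumulation point of a sequence $\{X_k\}$ generated by the Gauss-Newton method, and suppose that $h$ is Morse-Bott at $X_*$, with manifold $K$. Then $X_k\to X_*$. If, in addition, $X_*$ is a local minimizer and the rank of $\D H$ is constant on $K$ near $X_*$, then $\dist(X_k,X_*)\le Cq^k$ for some $q\in(0,1)$ and all large $k$.
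\end{theorem}
\begin{proof}
Put $\gamma_k:=\|g_k\|$ and $\epsilon_k:=h(X_k)-h(X_*)>0$. Let $X_k$ be so close to $X_*$ that $\eta_k=\gamma_k<1$ and (\ref{pl}) holds. We claim that
\begin{equation}\label{two}
-\ip{g_k}{d_k}\ge\gamma_k\|d_k\|^2,\qquad -\ip{g_k}{d_k}\ge\kappa\gamma_k^2.
\end{equation}
Both inequalities are clear if $d_k=-g_k$, and otherwise the first is part of (\ref{gn}). For the second, (\ref{gn}) gives $\|J_k^*J_kd_k\|\ge(1-\eta_{\max})\gamma_k$. Hence $\|J_kd_k\|^2\ge\kappa_0\gamma_k^2$ for a constant $\kappa_0>0$, and
\[
-\ip{g_k}{d_k}\ge\|J_kd_k\|^2-\gamma_k^2\|d_k\|\ge(\kappa_0-\|d_k\|)\gamma_k^2.
\]
This suffices if $\|d_k\|\le\kappa_0/2$. If not, the first inequality gives $-\ip{g_k}{d_k}\ge\kappa_0^2\gamma_k^2/4$.

By (\ref{two}), $\|d_k\|\le1$ and $-\ip{g_k}{d_k}\ge\kappa\gamma_k^{3/2}\|d_k\|$. Together with (\ref{arm}) and (\ref{pl}), this gives $\epsilon_k-\epsilon_{k+1}\ge\kappa\epsilon_k^{3/4}t_k\|d_k\|$. By concavity,
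\[
\dist(X_k,X_{k+1})\le Ct_k\|d_k\|\le C\big(\epsilon_k^{1/4}-\epsilon_{k+1}^{1/4}\big).
\]
As in the proof of Theorem \ref{th:gc}, we start from an iterate close enough to $X_*$ and sum. The sequence then remains near $X_*$ and converges to it, and for large $k$,
\begin{equation}\label{len}
\dist(X_k,X_*)\le C\epsilon_k^{1/4}.
\end{equation}

Now impose the additional hypotheses. By (\ref{nf}), $h=h(X_*)+\frac12\|y\|^2$ near $X_*$. Put $y_k:=y(X_k)$. Since $\|y_{k+1}\|\le\|y_k\|$, we have $\gamma_{k+1}=O(\gamma_k)$. For $X$ near $X_*$, let $P(X)$ be the spectral projector of $J(X)^*J(X)$ for its $\dim\ker J(X_*)$ smallest eigenvalues. It is smooth in $X$, and $J^*J$ is uniformly positive definite on the range of $I-P$. The rank hypothesis gives $JP=0$ on $K$, so $\|J_kP_k\|=O(\gamma_k)$, where $P_k:=P(X_k)$.

Suppose that $d_k$ satisfies (\ref{gn}), so that $J_k^*J_kd_k=-g_k+O(\gamma_k^2)$. We apply $I-P_k$ and $P_k$ to this equation and use $\|d_k\|\le1$ to get the first two of the estimates
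\begin{equation}\label{three}
(I-P_k)d_k=O(\gamma_k),\qquad P_kg_k=O(\gamma_k^2),\qquad \|d_k\|^2=O(\gamma_k).
\end{equation}
The third follows from them, because $\gamma_k\|d_k\|^2\le-\ip{P_kg_k}{d_k}-\ip{g_k}{(I-P_k)d_k}$.

We claim that $\max\{t_k,t_{k+1}\}$ is bounded away from zero. Suppose that it tends to zero along a subsequence, and consider only large $k$ in this subsequence. By Taylor's formula, the step sizes for the direction $-g_k$ are bounded away from zero. Hence both $d_k$ and $d_{k+1}$ satisfy (\ref{gn}). Write $t,d,\gamma$ for $t_k,d_k,\gamma_k$, and put $u:=\D y(X_k)[d]$, so that $\ip{y_k}{u}=\ip{g_k}{d}$. By (\ref{three}), uniformly for $t'\in[0,1]$,
\begin{align*}
y(R_{X_k}(t'd))&=y_k+t'u+O(t'^2\gamma),\\
h(R_{X_k}(t'd))&=h(X_k)+t'\ip{g_k}{d}+O\big(t'^2(\|u\|^2+\gamma^2)\big).
\end{align*}
The trial step $t'=t/\beta$ violated (\ref{arm}). With (\ref{two}), this gives $\kappa\gamma^2\le t(\|u\|^2+\gamma^2)$. Since $t\to0$, we conclude that
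\begin{equation}\label{tu}
t\|u\|^2\ge\kappa\gamma^2,\qquad \gamma=o(\|u\|).
\end{equation}

Keep $d\in\cv$ fixed and define $z(X):=\D y(X)[P(X)d]$, so that $\ip{P(X)g(X)}{d}=\ip{y(X)}{z(X)}$. By (\ref{three}),
\[
z(X_k)=u+O(\gamma),\qquad z(X_{k+1})-z(X_k)=O(t\|d\|^2)=O(t\gamma).
\]
Therefore
\begin{align*}
\ip{P_{k+1}g_{k+1}-P_kg_k}{d}&=\ip{y_{k+1}-y_k}{z(X_k)}+\ip{y_{k+1}}{z(X_{k+1})-z(X_k)}\\
&=t\|u\|^2+O(t\gamma\|u\|)+O(t\gamma^2)=(1+o(1))\,t\|u\|^2.
\end{align*}
By (\ref{tu}), the right-hand side is at least $\kappa\gamma^2$. But (\ref{three}), applied at $k$ and at $k+1$, shows that the left-hand side is $O(\gamma^2\|d\|)=o(\gamma^2)$. This contradiction proves the claim.

By the claim, (\ref{arm}), (\ref{two}) and (\ref{pl}), there is $q_0\in(0,1)$ such that $\epsilon_{k+2}\le q_0\epsilon_k$ for all large $k$. The rate now follows from (\ref{len}).
\end{proof}

The rank hypothesis holds on an open dense subset of $K$. It holds trivially when $K=\{X_*\}$, so every local minimizer with positive definite Hessian is covered, whatever $\D H(X_*)$ and $H(X_*)$ may be. Theorem \ref{th:gn} asserts only an R-linear rate; the quadratic rate is proved here for Algorithm \ref{alg}. Combining Theorems \ref{th:gc}, \ref{th:mb} and \ref{th:gn}, we obtain the following corollary.

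\begin{corollary}
Let $A_0\notin\ce$. The Gauss-Newton iterates converge to any accumulation point that is a local minimizer, and they do so R-linearly if $\D H$ has constant rank along the nearby minimizers. If $m=n$ and $A_1,\ldots,A_l$ are linearly independent, they converge to a stationary point from every initial point.
\end{corollary}

\section{Examples}\label{sec4}
In this section we give three examples that can be checked by hand. The first is a standard problem to which the theorem of \cite{YBJZ18} does not apply.

\begin{example}\label{ex1}\rm
Consider the additive problem, where $l=m=n$ and $A_i=\be_i\be_i^T$. Condition (\ref{rank}) holds. For any prescribed spectrum and almost every $A_0$, Algorithm \ref{alg} therefore converges quadratically from every initial point.

Let $n=2$ and $\la_1^*<\la_2^*$. Then $\D H$ is nonsingular on an open dense subset of $\cm$. The eigenvalues of $A(\bc)$ differ by at least $2|(A_0)_{12}|$. On the open set of matrices $A_0$ with $2|(A_0)_{12}|>\la_2^*-\la_1^*$, the residual is thus nonzero and can be arbitrarily large, and $\D H$ is singular at every stationary point.
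\end{example}

The second example shows that an exceptional set is needed in Theorem \ref{th:mb}, and that a generic spectrum cannot take the place of a generic $A_0$.

\begin{example}\label{ex2}\rm
Let $n=4$, $l=m=1$, $0<\la_1^*<\frac12$, and
\[
A(c)=\begin{bmatrix}0&c&0&0\\ c&0&1&0\\ 0&1&0&c\\ 0&0&c&2\end{bmatrix}.
\]
Its characteristic polynomial is
\[
\det(\la I_4-A(c))=c^4+2\la(1-\la)c^2+\la(2-\la)(1-\la^2).
\]
So $A(c)$ has no eigenvalue in $(0,1)$, and it is singular only for $c=0$. Hence every global minimizer of $h$ has $c=0$.

The eigenvalues $-1,0,1,2$ of $A(0)$ are simple, and the eigenvalue of $A(c)$ near zero is $-c^4/2+O(c^6)$. There is thus a smooth curve of lifts $X(c)$ through a global minimizer $X(0)$, with
\[
h(X(c))-h(X(0))=\tfrac12\la_1^*c^4+O(c^6).
\]
If $h$ were Morse-Bott at $X(0)$, then $K$ would lie in $\{c=0\}$, and (\ref{nf}) would give $h(X(c))-h(X(0))\ge\kappa c^2$. Therefore $h$ is not Morse-Bott at $X(0)$, for any $\la_1^*\in(0,\frac12)$.
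\end{example}

The last example shows that, for $m<n$, neither admissibility nor the lift step can be omitted.

\begin{example}\label{ex3}\rm
Let $n=l=2$, $m=1$, $A_1=\be_1\be_2^T+\be_2\be_1^T$, $A_2=\be_2\be_2^T$, and suppose that $a:=(A_0)_{11}-\la_1^*\ne0$. Let $Q$ be the rotation by the angle $\vartheta$, and write $\La=\la_1^*+\mu$. In the local coordinates $(H_{12},H_{22},\vartheta,\mu)$,
\[
h=H_{12}^2+\tfrac12H_{22}^2+\tfrac12\big(a-\mu\sin^2\vartheta\big)^2.
\]
The origin is stationary and the Hessian there is positive semidefinite. Because of the cubic term $-a\mu\vartheta^2$, the origin is not a local minimizer, so $h$ is not Morse-Bott there. This occurs for every $A_0$ outside a hyperplane. At such a point (\ref{sub}) forces $s=0$, so Step 2 alone would never leave it.
\end{example}

\section{Conclusions}\label{sec5}
For arbitrary basis matrices and prescribed eigenvalues, and for almost every $A_0$, we have shown that all local minimizers of the LSIEP II are Morse-Bott. For these data, Algorithm \ref{alg} converges quadratically whenever its iterates have an accumulation point, and from every initial point under (\ref{rank}). No injectivity or small residual hypothesis is involved. For the Gauss-Newton method, R-linear convergence holds at Morse-Bott local minimizers under a constant rank condition along the minimizers; we do not know whether this condition can be removed. The rates are asymptotic, the limit need not be a global minimizer, and we have made no numerical comparison of the two methods.

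\end{document}
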